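# A Sharp Threshold for Representation Forgetting: A Restricted Isometry Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can lose the hidden features of an old task while it trains on new ones. Kim, Kim and Sohn (2025) measure this loss by the *representation discrepancy*, the largest error left after the best linear alignment of old and new features. They bound it by a curve that rises gradually as the weights move. We determine how far this bound can be improved for width-$m$ ReLU networks on $n$ Gaussian inputs of dimension $d\asymp m$. First, at the first ReLU layer the worst-case curve is a step, located at Frobenius distance $\|W\|_F/\sqrt{2d}$ from the weights $W$. Below this distance the relative discrepancy is $O(\sqrt{\log(en/m)/m})$, and above it forgetting can be total. Second, the rate below the threshold is optimal, including the logarithm. Third, at every deeper layer the earlier rate is attained, but only by updates that act on one direction, the mean feature. Excluding that direction restores the faster rate at any fixed depth.

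## 1 Introduction

Continual learning trains one network on a sequence of tasks. Later tasks change the hidden features of earlier ones, but a change need not destroy information, since a linear map may undo it. This motivates the representation discrepancy $D$ of Kim et al. (2025), which compares features only after the best such map has been applied.

Their main theorem states that
$$
D\le U=\mu_tc_t\,\|\mathcal R\|\,\frac{\omega^2+\omega}{\omega^2+1}. \tag{1}
$$
Here $\|\mathcal R\|$ is the largest feature norm, $\omega$ is the relative drift of the preceding layer without alignment, and $\mu_t,c_t\ge1$ are network constants. If each task moves the weights by $O(m^{-\beta})$ in Frobenius norm, their analysis gives $D/\|\mathcal R\|=O(\Delta t\,m^{-\beta})$ after $\Delta t$ tasks. This suggests that forgetting accumulates steadily and saturates after about $m^\beta$ tasks.

The same rate holds with no alignment at all, so the bound leaves open how much alignment can repair. We show that it can repair almost everything, up to an explicit point at which it can fail completely.

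**Main Contributions:**

- **A sharp threshold.** At the first ReLU layer, the worst-case relative discrepancy jumps from $o(1)$ to $1$ at distance $\rho_*=\|W\|_F/\sqrt{2d}$ (Theorem 1). The matrix $W$ need not be random. Before the jump, the width exponent improves from $\beta$ to $\beta+\frac12$. The saturation time $m^\beta$ cannot be improved.
- **A matching lower bound.** For well-conditioned weights, every small update causes a discrepancy at least proportional to the rotation of the neurons. Rotating one neuron attains our upper bound (Theorem 2).
- **The role of depth.** At deeper layers, the improved bound acquires one extra term, the action of the update on the mean feature (Theorem 3). This term is necessary, and through it a rank-one update attains the rate of Kim et al. (Theorem 4).

## 2 Related Works

### 2.1 Continual Learning Theory

Guha and Lakshman (2024) treat each task as a bounded perturbation of the weights and obtain an $O(\Delta t\,m^{-\beta})$ bound on output drift. We work in this perturbation model, so our upper bounds do not depend on the optimizer. Other analyses follow a specific algorithm. Taheri et al. (2025) bound forgetting for quadratic networks on XOR clusters, and Schliserman et al. (2026) exhibit catastrophic forgetting in homogeneous models. These results concern outputs or losses rather than aligned features.

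### 2.2 Representation Forgetting

Davari et al. (2022) measure forgetting with linear probes, and Ramasesh et al. (2021) observe that it is concentrated in upper layers. The closest work is Kim et al. (2025), whose metric we use. They prove upper bounds only.

Projecting updates away from old activations is an established method (Saha et al., 2021). Palit et al. (2026) find that removing one shared direction from an update can restore old facts. Theorems 3 and 4 quantify the worst-case effect of one such direction.

### 2.3 Kashin Representations

That a well-spread subspace can turn Euclidean error into much smaller uniform error goes back to Kashin (1977) and Garnaev and Gluskin (1984). Lyubarskii and Vershynin (2010) derive it from a weak restricted isometry property. Our Lemma 1 is a vector-valued form of this principle, proved with the block decomposition of Candès et al. (2006). The main new step is to find the exact radius within which ReLU features keep this property under *all* weight changes.

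Our lower bounds use the small-ball method (Koltchinskii and Mendelson, 2015) and a Hermite expansion of feature kernels, as in Oymak and Soltanolkotabi (2020).

## 3 Problem Setup

A network has features $g^0(x)=x\in\mathbb R^d$ and $g^l(x)=\phi(W^lg^{l-1}(x))\in\mathbb R^m$, where $\phi$ is the ReLU. For the first layer we also write $g_W(x)=\phi(Wx)$. The inputs $x_1,\dots,x_n$ of task $t$ are independent $N(0,I_d)$ vectors.

Fix $A\ge1$ and a layer index $k$. Throughout,
$$
m/A\le d\le Am,\qquad m\le n\le m^A,\qquad \ell:=\log(en/m).
$$
Positive constants $c,C$ depend only on $A$, $k$ and, where it appears, $\kappa$. "With high probability" means with probability tending to one as $m\to\infty$. Unmarked norms are Euclidean or spectral.

**Definition 1 (Representation Discrepancy; Kim et al., 2025).** For old features $g$ and new features $g'$,
$$
D(g,g')=\min_{T\in\mathbb R^{m\times m}}\max_{i\le n}\|g(x_i)-Tg'(x_i)\|,\qquad \|\mathcal R(g)\|=\max_{i\le n}\|g(x_i)\|.
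$$
The *relative discrepancy* is $D/\|\mathcal R(g)\|$. Taking $T=0$ shows that it is at most one.

**Definition 2 (Reference Network).** A reference network has weights $W_0^l$ that are independent of the sample and satisfy $\|W_0^l\|\le A$. Its features are $g_0^l$, and its *mean features* are $\nu^l=\mathbb E_x g_0^l(x)$. In particular, $\nu^0=0$. We drop the superscript for the first layer.

One natural reference is the network just before task $t$. If the $x_i$ are held-out samples, the network just after task $t$ also qualifies. All other networks below may depend on the sample arbitrarily.

**Remark 1.** Kim et al. state their theorems for the pre-activations $W^{k+1}g^k$. If the old and new matrices at layer $k+1$ are invertible, that discrepancy lies between $\sigma_{\min}(W^{k+1})D$ and $\|W^{k+1}\|D$. Our layer $k$ thus corresponds to their layer $k+1$, up to the conditioning of that matrix. Our examples leave $W^{k+1}$ unchanged, so they satisfy the weight-alignment assumption at the layer where the proof of (1) uses it.

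## 4 Proposed Threshold

### 4.1 Motivation

Alignment fails when the new feature vectors satisfy a linear relation that the old ones violate. Such a relation certifies an error inversely proportional to the $\ell_1$ norm of its coefficients. Relations spread over many samples therefore certify little, and the dangerous ones involve few samples.

The simplest sparse relation is $g'(x_i)=0$. An update could instead merge two samples, or make a larger group linearly dependent. We will prove that, asymptotically, none of these alternatives is cheaper.

### 4.2 Erasure Radius

**Definition 3 (Erasure Radius).** The *erasure radius* and the *erasing path* of sample $i$ are
$$
\rho_*=\frac{\|W_0\|_F}{\sqrt{2d}},\qquad W^{(i)}(\kappa)=W_0-\kappa\,\frac{g_0(x_i)x_i^\top}{\|x_i\|^2},\quad 0\le\kappa\le1 .
$$

Along this path the feature of $x_i$ is $(1-\kappa)g_0(x_i)$. The path has length about $\rho_*$, because $\rho_*^2=\mathbb E\|g_0(x)\|^2/\mathbb E\|x\|^2$.

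The path is also a training trajectory. Gradient flow on $\frac12\|\phi(Wx_i)\|^2$ follows it with $\kappa=1-e^{-\tau\|x_i\|^2}$ at time $\tau$, and one gradient step of size $\|x_i\|^{-2}$ reaches its end. This is the loss of a new task that gives $x_i$ the label zero under a fixed orthogonal readout.

## 5 Theory

Section 5.1 determines the worst-case discrepancy of the first ReLU layer. Section 5.2 treats deeper layers, and Section 5.3 restates the results in terms of the number of tasks.

### 5.1 Bounding the Representation Discrepancy

**Theorem 1.** *Suppose $\|W_0\|_F^2\ge m/A$, and fix $\kappa\in(0,1)$. With high probability, the following hold for every matrix $W$.*

*(a) Every $W'$ with $\|W'-W_0\|_F\le\kappa\rho_*$ satisfies*
$$
D(g_W,g_{W'})\le C\sqrt\ell\,\|W-W'\|_F .
$$

*(b) Some $W'$ with $\|W'-W_0\|_F=(1+o(1))\rho_*$ satisfies $D(g_W,g_{W'})=\|\mathcal R(g_W)\|$.*

*Proof.* See Appendix A.2. ∎

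For comparison, $\|\mathcal R(g_0)\|\asymp\sqrt m$ and $\rho_*\asymp1$. At a fixed point $\kappa\in(0,1)$ of the erasing path, $\omega\ge c\kappa$, so (1) allows a constant relative discrepancy. The true value is $O(\sqrt{\ell/m})$.

Part (a) cannot be improved. Let $\theta_j$ denote the angle between the $j$-th rows of $W_0$ and $W'$.

**Theorem 2.** *Suppose $d=m$, $\|W_0^{-1}\|\le A$ and $n\ge Cm$. With high probability, every $W'$ with $\|W'-W_0\|_F\le c$ satisfies*
$$
D(g_0,g_{W'})\ge c\Big(\sum_j\theta_j^2\Big)^{1/2}.
$$
*If only row $j$ changes, then also $D(g_0,g_{W'})\ge c\sqrt\ell\,\theta_j$.*

*Proof.* See Appendix A.3. ∎

Rotating one neuron by a small fixed angle and applying both theorems gives the worst-case curve.

**Corollary 1.** *Under the hypotheses of Theorem 2, for each fixed $\kappa>0$, with high probability*
$$
\sup_{\|W'-W_0\|_F\le\kappa\rho_*}\frac{D(g_0,g_{W'})}{\|\mathcal R(g_0)\|}=
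\begin{cases}\Theta\Big(\sqrt{\dfrac{\log(en/m)}{m}}\Big),&\kappa<1,\\[2mm] 1,&\kappa>1.\end{cases}
$$

### 5.2 Effect of Depth

The input to a deeper layer is nonnegative, and its mean typically has norm of order $\sqrt m$. A small weight change in this direction affects all samples at once.

**Definition 4 (Mean Shift).** A network is a *$(\rho,b)$-update* of the reference if, for all $l\le k$,
$$
\|W^l-W_0^l\|_F\le\rho,\qquad \|(W^l-W_0^l)\nu^{l-1}\|\le b .
$$

**Theorem 3.** *Suppose $\mathbb E_x\|g_0^k(x)-\nu^k\|^2\ge m/A$. With high probability, for all $\rho\le c$ and $b\ge0$, the layer-$k$ features $g,g'$ of any two $(\rho,b)$-updates satisfy*
$$
D(g,g')\le C(\rho\sqrt\ell+b).
$$

*Proof.* See Appendix A.4. ∎

One may always take $b=C\rho\sqrt m$, which recovers the rate $D/\|\mathcal R\|=O(\rho)$ of Kim et al. From the second layer on, that rate is attained.

**Theorem 4.** *Let $k\ge2$ and $n\ge2m$. Suppose the first $k-1$ layers form a reference network with*
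$$
\|\nu^{k-1}\|^2\ge m/A,\qquad \mathbb E_x\|g_0^{k-1}(x)-\nu^{k-1}\|^2\ge m/A .
$$
*Draw the entries of $W_0^k$ independently from $N(0,2/m)$, and let $C/\sqrt m\le\rho\le c$. With high probability, some rank-one change of $W_0^k$ of Frobenius norm at most $\rho$ gives features $g'$ with*
$$
D(g_0^k,g')\ge c\rho\sqrt m .
$$

*Proof.* See Appendix A.5. ∎

These hypotheses hold with high probability for He-initialized networks of fixed depth, by the standard kernel recursion (Daniely et al., 2016). The update simply removes the mean pre-activation of about $\rho^2m$ neurons.

### 5.3 Evolution of Representation Discrepancy

Suppose each task moves each weight matrix by at most $\gamma m^{-\beta}$ in Frobenius norm, for fixed $\gamma,\beta>0$. This is Assumption 3 of Kim et al., with bounded spectral norms absorbed into $\gamma$. Take the network before task $t$ as the reference, compare the networks after tasks $t$ and $t+\Delta t$, and put $\Delta t_*=\rho_*m^\beta/\gamma$.

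**Corollary 2.** *Under the hypotheses of Theorems 1 and 3, the following hold with high probability.*

*(a) For $1\le\Delta t\le\kappa\Delta t_*$, the first layer satisfies*
$$
D/\|\mathcal R\|\le C\gamma\,\Delta t\,m^{-\beta-1/2}\sqrt\ell .
$$

*(b) Some allowed sequence of updates reaches $D=\|\mathcal R\|$ at $\Delta t=(1+o(1))\Delta t_*$.*

*(c) The bound in (a) holds at layer $k$ for $1\le\Delta t\le cm^\beta/\gamma$ if, from task $t$ on, every update of each $W^l$ annihilates $\nu^{l-1}$.*

*Proof.* The old network is within $o(1)$ of the reference, so $\|\mathcal R\|\ge c\sqrt m$. The new network is within $(\Delta t+1)\gamma m^{-\beta}$ of the reference. For (a), apply Theorem 1(a) with $(1+\kappa)/2$ in place of $\kappa$. For (b), move in a straight line to the matrix in Theorem 1(b). For (c), apply Theorem 3 with $b=0$. ∎

## 6 Conclusion

At the first ReLU layer, the rate of Kim et al. can be improved by a factor of order $\sqrt{m/\log(en/m)}$ and no more. The improvement lasts up to the erasure radius, where forgetting can become total. At deeper layers their rate is optimal, but one linear constraint per neuron restores the improvement.

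Our results assume Gaussian inputs, comparable dimensions and fixed depth. They describe the worst case in the perturbation model, and among our examples only the erasing path is shown to be a gradient trajectory. The exact threshold for deep layers under the constraint $b=0$ remains open.

## Appendix A: Proofs

We write $X,G,G',G_0$ for the matrices with rows $x_i,g(x_i),g'(x_i),g_0(x_i)$. For $S\subset[n]$, the matrix $G_S$ is $G$ with the rows outside $S$ set to zero. Let $\Sigma_s$ be the set of unit vectors in $\mathbb R^n$ with at most $s$ nonzero entries.

We use three standard facts (Pisier, 1986; Vershynin, 2018).

- **Gaussian concentration.** A $B$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $B^2$, and $\mathbb P(|f-\mathbb Ef|\ge u)\le2e^{-u^2/(2B^2)}$.
- **Maurey–Pisier inequality.** An integrable $C^1$ function $f$ of such a vector satisfies $\mathbb Ee^{u(f-\mathbb Ef)}\le\mathbb Ee^{\pi^2u^2\|\nabla f\|^2/8}$.
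- **VC inequality.** On a class of sets of VC dimension $O(m)$, with high probability all empirical frequencies are within $C\sqrt{m/n}$ of their probabilities.

### A.1 Auxiliary Lemmas

**Lemma 1.** *Suppose a matrix $\Pi$ satisfies $0<\alpha\le\|\Pi G'^\top a\|\le\Lambda$ for all $a\in\Sigma_s$. Then, for every $g$,*
$$
D(g,g')\le\frac{1+\Lambda/\alpha}{\sqrt s}\max_{|S|\le s}\|(G-G')_S\|_F .
$$

*Proof.* The discrepancy is the distance from $G$ to the subspace $\{G'T^\top\}$ in the maximum row norm. By duality, $D=\langle Y,G\rangle$ for a matrix $Y$ with $G'^\top Y=0$ whose row norms sum to at most one.

Sort the rows of $Y$ by decreasing norm and split them into blocks $S_0,S_1,\dots$ of size $s$, the last possibly smaller. Each row norm in a block is at most the average in the preceding block. Hence
$$
\sum_{p\ge1}\|Y_{S_p}\|_F\le s^{-1/2}.
$$
Applying the hypothesis to each column and using $G'^\top Y=0$ gives
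$$
\alpha\|Y_{S_0}\|_F\le\|\Pi G'^\top Y_{S_0}\|_F\le\sum_{p\ge1}\|\Pi G'^\top Y_{S_p}\|_F\le\Lambda s^{-1/2}.
$$
Finally, $D=\langle Y,G-G'\rangle\le\sum_{p\ge0}\|Y_{S_p}\|_F\|(G-G')_{S_p}\|_F$. ∎

Next we record a net bound. Let $s=\lfloor\vartheta m/\ell\rfloor$ with $0<\vartheta<1$, and let $\mathcal N$ be a union of minimal $\varepsilon$-nets of the $\binom ns$ spheres that make up $\Sigma_s$. Then
$$
\log|\mathcal N|\le s\log\frac{3en}{\varepsilon s}\le\vartheta m\Big(2+\log\frac3{\varepsilon\vartheta}\Big). \tag{2}
$$
For fixed $\varepsilon$ and small enough $\vartheta$, events of probability at least $1-2e^{-cm}$ therefore hold simultaneously on $\mathcal N$ with high probability.

**Lemma 2.** *Let $g$ be a fixed $B$-Lipschitz map on $\mathbb R^d$ with mean $\nu$, and let $\sigma^2=\mathbb E\|g(x)-\nu\|^2$. For each $\eta>0$ there is $\vartheta=\vartheta(A,B,\eta)>0$ such that, with high probability,*
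$$
\Big|\,\Big\|\sum_ia_i(g(x_i)-\nu)\Big\|-\sigma\Big|\le\eta\sqrt m\qquad\text{for all }a\in\Sigma_s,\ s\le\vartheta m/\ell .
$$

*Proof.* For a fixed unit vector $a$, the norm is a $B$-Lipschitz function of $X$ with second moment $\sigma^2\le B^2d$. Its mean is thus within $B$ of $\sigma$. Concentration and (2) give the claim on $\mathcal N$ with $\eta/2$ in place of $\eta$.

On each coordinate subspace, the linear map inside the norm then has operator norm at most $(\sigma+\eta\sqrt m)/(1-\varepsilon)$. Choosing $\varepsilon$ small extends the claim to $\Sigma_s$. ∎

### A.2 Proof of Theorem 1

The proof has three parts: (1) a scalar inequality, (2) a lower bound on the cost of every sparse linear relation, and (3) an application of Lemma 1. Lemma 2 and the triangle inequality alone would reach only $\kappa<\sqrt{1-1/\pi}$. The scalar inequality is what gives the full range.

#### A.2.1 A Scalar Inequality

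**Lemma 3.** *For all real $z,v,y$,*
$$
(v-z)^2+2y\,\phi(v)\ge\phi(z)^2-\phi(z-y)^2 .
$$

*Proof.* Put $u=\phi(v)\ge0$. Then $\phi(z-y)^2\ge2u(z-y)-u^2$, so it suffices to show that
$$
(v-z)^2+2uz-u^2\ge\phi(z)^2 .
$$
If $v\ge0$, the left side is $z^2$. If $v<0$, it is $(v-z)^2$. Both are at least $\phi(z)^2$. ∎

#### A.2.2 Bounding the Cost of a Sparse Relation

**Proposition 1.** *In the setting of Theorem 1, let $\Pi$ be the orthogonal projection onto $\nu^\perp$. There is $s\ge cm/\ell$ such that, with high probability, every $W'$ with $\|W'-W_0\|_F\le\kappa\rho_*$ satisfies*
$$
c\sqrt m\le\|\Pi G'^\top a\|\le C\sqrt m\qquad\text{for all }a\in\Sigma_s .
$$

*Proof.* **Upper bound.** Since $d\rho_*^2=\frac12\|W_0\|_F^2\ge m/(2A)$ and $\kappa<1$, we can fix $\eta\in(0,1)$ such that, for large $m$,
$$
\kappa^2\rho_*^2(\sqrt d+\eta\sqrt m)^2+3\eta m\le\tfrac12(\|W_0\|_F^2-A^2). \tag{3}
$$
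Put $\Phi_a=\|\sum_ia_i(g_0(x_i)-\nu)\|$. Lemma 2, applied to the identity and to $g_0$, gives
$$
\|X_S\|\le\sqrt d+\eta\sqrt m\quad(|S|\le s),\qquad \Phi_a\le C\sqrt m\quad(a\in\Sigma_s). \tag{4}
$$
Let $S$ be the support of $a$. Since $\Pi\nu=0$ and $\rho_*\le A$,
$$
\|\Pi G'^\top a\|\le\Phi_a+\|X_S\|\,\|W'-W_0\|_F\le C_1\sqrt m. \tag{5}
$$

**A certificate independent of $W'$.** Let $P$ be the orthogonal projection of $\mathbb R^d$ onto $(W_0^\top\nu)^\perp$. Define
$$
\xi=PX^\top a,\qquad \psi=W_0\xi,\qquad \tilde x_i=x_i-a_i\xi,
$$
$$
\Gamma_a=\sum_i\big(\|g_0(x_i)\|^2-\|g_0(\tilde x_i)\|^2\big).
$$
Note that $\psi\perp\nu$, and that only $i\in S$ contribute to $\Gamma_a$. Apply Lemma 3 with $z=(W_0x_i)_j$, $v=(W'x_i)_j$ and $y=a_i\psi_j$. Summing over $i\in S$ and all $j$ shows that every $W'$ satisfies
$$
\|X_S(W'-W_0)^\top\|_F^2+2\langle\psi,\Pi G'^\top a\rangle\ge\Gamma_a. \tag{6}
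$$

**Mean of the certificate.** For fixed $a$, the vector $\tilde x_i$ is centered Gaussian with covariance $I-a_i^2P$. A centered Gaussian scalar $z$ has $\mathbb E\phi(z)^2=\frac12\mathbb Ez^2$. Therefore
$$
\mathbb E\Gamma_a=\tfrac12\sum_ia_i^2\|W_0P\|_F^2\ge\tfrac12(\|W_0\|_F^2-A^2). \tag{7}
$$
The mean is the same for every unit vector $a$. This is why no sparse relation is cheaper than erasing one sample.

**Concentration of the certificate.** The function $\|g_0(x)\|^2$ is $C^1$ with gradient $2W_0^\top g_0(x)$. Using $PW_0^\top\nu=0$, we get
$$
\nabla_{x_i}\Gamma_a=2W_0^\top\big(g_0(x_i)-g_0(\tilde x_i)\big)+2a_iPW_0^\top\sum_pa_p\big(g_0(\tilde x_p)-\nu\big).
$$
Since $\|g_0(x_i)-g_0(\tilde x_i)\|\le|a_i|\|\psi\|$, it follows that
$$
\|\nabla\Gamma_a\|\le N_a:=4A\|\psi\|+2A\Phi_a .
$$
The function $N_a$ is $6A^2$-Lipschitz in $X$ and has mean at most $C\sqrt m$. Use $N_a^2\le2(\mathbb EN_a)^2+2(N_a-\mathbb EN_a)^2$, Gaussian concentration and the Maurey–Pisier inequality. They give
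$$
\mathbb Ee^{u(\Gamma_a-\mathbb E\Gamma_a)}\le2e^{Cu^2m}\qquad\text{for }|u|\le c .
$$
Hence $\Gamma_a\ge\mathbb E\Gamma_a-\eta m$ with probability at least $1-2e^{-cm}$. By (2), we may assume this for all $a\in\mathcal N$.

**Lower bound.** For $a\in\mathcal N$, equations (3), (4), (6) and (7) now give $\langle\psi,\Pi G'^\top a\rangle\ge\eta m$. Also $\|\psi\|\le C\sqrt m$ by (4), so $\|\Pi G'^\top a\|\ge c_1\sqrt m$.

The constants $c_1$ and $C_1$ do not depend on the net. Choose $\varepsilon=c_1/(2C_1)$, and then $\vartheta$ small enough for all the events above. By (5), the lower bound extends to $\Sigma_s$ with constant $c_1/2$. ∎

#### A.2.3 Completing the Proof

For (a), equation (4) gives $\|(G-G')_S\|_F\le C\sqrt m\,\|W-W'\|_F$ whenever $|S|\le s$. Combine Lemma 1 with Proposition 1, and use $m/s\le C\ell$.

For (b), let $i$ maximize $\|g_W(x_i)\|$ and take $W'=W^{(i)}(1)$. Then $g_{W'}(x_i)=0$, so every $T$ has error $\|\mathcal R(g_W)\|$ at $x_i$. Gaussian concentration and a union bound give, for all $i$ at once,
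$$
\|g_0(x_i)\|=\|W_0\|_F/\sqrt2+O(\sqrt{\log n}),\qquad \|x_i\|=\sqrt d+O(\sqrt{\log n}).
$$
Thus $\|W'-W_0\|_F=\|g_0(x_i)\|/\|x_i\|=(1+o(1))\rho_*$. ∎

### A.3 Proof of Theorem 2

We first show that a rotated neuron cannot be imitated under the Gaussian law. We then transfer this to the sample and to the alignment problem. Write $w_j$ and $w_j'$ for the rows of $W_0$ and $W'$.

**Lemma 4.** *There are constants $R_0,C_0$ with the following property. Let $\|w-w_j\|\le1/(2A)$, $p\in\mathbb R$ and $u\in\mathbb R^m$, and put*
$$
F(x)=p\,\phi(w\cdot x)+u\cdot g_0(x),\qquad q=pw+u_jw_j .
$$
*Then $\mathbb P(|F(x)|\ge R\|q\|/4)\ge e^{-C_0R^2}$ for all $R\ge R_0$.*

*Proof.* Assume $q\ne0$. The vector $v=W_0^{-1}e_j$ is orthogonal to all rows except $w_j$. It satisfies $\|v\|\le A$, $w_j\cdot v=1$ and $w\cdot v\ge\frac12$. Put
$$
y=2(A+2)v\pm q/\|q\|,\qquad y'=y-4(A+2)v,
$$
with the sign chosen so that $|q\cdot y|\ge\|q\|$. Both $w$ and $w_j$ have inner product at least $1$ with $y$ and at most $-1$ with $y'$.

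For $R\ge R_0$, with probability at least $\frac12$ we have $|w\cdot x|\le R$, $|w_j\cdot x|\le R$ and $|q\cdot x|\le R\|q\|/2$. On this event,
$$
|F(x+Ry)-F(x+Ry')|=|q\cdot(x+Ry)|\ge R\|q\|/2 .
$$
Let $\mathcal E=\{|F|\ge R\|q\|/4\}$. For some $z\in\{Ry,Ry'\}$ we then have $\mathbb P(x+z\in\mathcal E)\ge\frac14$. Cauchy–Schwarz, applied to the Gaussian density ratio, gives
$$
\mathbb P(x+z\in\mathcal E)^2\le e^{\|z\|^2}\mathbb P(x\in\mathcal E).
$$
The claim follows because $\|z\|\le CR$. ∎

**Transfer to the sample.** Each set $\{|F|\ge\tau\}$ is a fixed Boolean combination of five half-spaces in the variables $(x,g_0(x))$. These sets therefore have VC dimension $O(m)$. Apply Lemma 4 and the VC inequality, once with $R=R_0$ and once with $R^2=\log(n/m)/(4C_0)$. For $n\ge Cm$, we obtain simultaneously for all such $F$
$$
\sum_iF(x_i)^2\ge cn\|q\|^2,\qquad \max_i|F(x_i)|\ge c\sqrt\ell\,\|q\|. \tag{8}
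$$

Also, $u\cdot g_0(x)-u\cdot g_0(-x)=u\cdot W_0x$, so $\mathbb P(|u\cdot g_0(x)|\ge\|u\|/(2A))\ge c$. The VC inequality then gives $\sigma_{\min}(G_0)\ge c_2\sqrt n$. We may further assume $\|X\|\le C\sqrt n$.

**One row changes.** For any $T$, the $j$-th coordinate of $g_0-Tg_{W'}$ is a function $F$ with $w=w_j'$ and $u_j=1$. Thus $\|q\|\ge\|w_j\|\sin\theta_j\ge c\theta_j$, and the second bound in (8) proves the claim.

**General updates.** Since $\sum_j\theta_j^2\le C\|W'-W_0\|_F^2\le C$, we may assume $D\le c_2/4$. Write $G_0=G'M+E$, where each row of $E$ has norm at most $D$. Then
$$
G_0(I-M)=E+(G'-G_0)M .
$$
If $\|W'-W_0\|_F$ is a small enough constant, $\|G'-G_0\|_F\le c_2\sqrt n/6$. It follows that $\|I-M\|\le\frac14+\frac16\|M\|$. Hence $\|I-M\|\le\frac12$ and $\|M^{-1}\|\le2$.

Column $j$ of $G'-G_0M^{-1}=-EM^{-1}$ lists the values of a function $F$ with $p=1$ and $w=w_j'$. For it, $\|q\|\ge\|w_j'\|\sin\theta_j\ge c\theta_j$. The first bound in (8) gives
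$$
4nD^2\ge\|EM^{-1}\|_F^2\ge cn\sum_j\theta_j^2 . \qquad ∎
$$

### A.4 Proof of Theorem 3

We bound the change of the features on small sets of samples, and then choose the sparsity in Lemma 1 according to $b$.

Let $\Pi$ project orthogonally onto $(\nu^k)^\perp$. Each $g_0^l$ is $A^l$-Lipschitz, so $\Pi g_0^k$ has mean zero and total variance at least $m/A-A^{2k}$. By Lemma 2, there are $s_0\ge cm/\ell$ and a constant $\alpha>0$ such that, with high probability, all $a\in\Sigma_{s_0}$ and $0\le l\le k$ satisfy
$$
2\alpha\sqrt m\le\|\Pi(G_0^k)^\top a\|\le C\sqrt m,\qquad \Big\|\sum_ia_i(g_0^l(x_i)-\nu^l)\Big\|\le C\sqrt m .
$$

Consider a $(\rho,b)$-update with $\rho\le1$ and a set $S$ with $|S|\le s\le s_0$. Put $e_l=\|(G^l-G_0^l)_S\|_F$. Splitting the reference input of layer $l$ into its mean and its centered part gives
$$
e_0=0,\qquad e_l\le(A+1)e_{l-1}+C\sqrt m\,\rho+\sqrt s\,b .
$$
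Hence $e_k\le C_2(\sqrt m\,\rho+\sqrt s\,b)$.

Suppose $\rho\le\alpha/(2C_2)$, and let $s\le s_0$ be the largest integer with $\sqrt s\,b\le\alpha\sqrt m/(2C_2)$. If $s\ge1$, then $e_k\le\alpha\sqrt m$, so the new features satisfy
$$
\alpha\sqrt m\le\|\Pi G'^\top a\|\le C\sqrt m\qquad\text{for all }a\in\Sigma_s .
$$
Moreover $m/s\le C(\ell+b^2)$. Lemma 1, together with the bound on $e_k$ for both networks, yields
$$
D\le C(\rho\sqrt{m/s}+b)\le C(\rho\sqrt\ell+b).
$$
If $s=0$, then $b\ge c\sqrt m$, and $D\le\|\mathcal R(g)\|\le C\sqrt m\le Cb$. ∎

### A.5 Proof of Theorem 4

We center a set of neurons and show that most of their old features are far from the span of all the new ones.

**The inputs of layer $k$.** Write $\nu=\nu^{k-1}$, let $\Pi$ project orthogonally onto $\nu^\perp$, and decompose
$$
g_0^{k-1}(x_i)=\lambda_i\nu+v_i,\qquad v_i=\Pi g_0^{k-1}(x_i).
$$
As functions of $x_i$, the scalar $\lambda_i$ has mean one and is $C/\sqrt m$-Lipschitz, while $v_i$ has mean zero and is $C$-Lipschitz. Also $\mathbb E\|v_i\|^2\asymp m$, as in A.4. Gaussian concentration gives, with high probability,
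$$
\lambda_i\in[\tfrac12,2],\qquad cm\le\|v_i\|^2\le Cm,\qquad |v_i\cdot v_{i'}|\le C\sqrt{m\log n}\quad(i\ne i'). \tag{9}
$$
For the last bound, condition on $v_{i'}$. By Gershgorin's theorem, the matrix $V$ with rows $v_i$ has $\|V\|^2=o(nm)$. Fix such a sample.

**The update.** Let $w_j$ be the rows of $W_0^k$. The numbers $\tau_j=w_j\cdot\nu$ are independent centered Gaussians with variance of order one, and they are independent of the vectors $\Pi w_j$. With high probability, at least $cm$ of them lie in $[1,2]$.

Condition on all $\tau_j$, and choose a set $J$ of $r=\lfloor\rho^2m/(4A)\rfloor$ indices with $\tau_j\in[1,2]$. The range of $\rho$ makes this possible and gives $r\asymp\rho^2m$. Replace $w_j$ by $\Pi w_j$ for $j\in J$. This change has rank one, and its squared Frobenius norm is at most $4r/\|\nu\|^2\le\rho^2$.

**One neuron.** Fix $j\in J$ and put $z=Vw_j$. The old and new feature columns of neuron $j$ are $\phi(z+\tau_j\lambda)$ and $\phi(z)$, where $\lambda=(\lambda_i)_i$. Let $Q$ project onto the orthogonal complement of the other $m-1$ new columns. It is independent of $z$ and has rank at least $n/2$. We condition on $Q$.

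For $p^2+q^2=1$, put $f=p\,\phi(z+\tau_j\lambda)+q\,\phi(z)$. Let $K$ be the correlation matrix of $z$, and expand each $f_i$ in orthonormal Hermite polynomials of the standardized variable $z_i$. This gives
$$
\mathbb Eff^\top=\sum_{e\ge0}H_eK^{\circ e}H_e,
$$
where $H_e$ is the diagonal matrix of degree-$e$ coefficients and $K^{\circ e}$ is the entrywise power. Every term is positive semidefinite. By (9), $n\le m^A$ and Gershgorin's theorem, $K^{\circ e}\succeq I/2$ for all $e\ge e_0=\lceil2A+1\rceil$.

Each $f_i$ has a kink, since $\tau_j\lambda_i\in[\frac12,4]$ and $(p,q)\ne0$, so it is not a polynomial. Its parameters range over a compact set. Its Gaussian $L^2$ distance from the polynomials of degree below $e_0$ is therefore at least $c$. Hence
$$
\mathbb Eff^\top\succeq\tfrac12\sum_{e\ge e_0}H_e^2\succeq cI,\qquad \mathbb E\|Qf\|^2\ge cn .
$$

The variance of $\|Qf\|$ is at most $C\|V\|^2/m=o(n)$, so $\|Qf\|\ge c\sqrt n$ with probability $1-o(1)$. For the same reason, both columns have norm at most $C\sqrt n$ with probability $1-o(1)$. A fixed finite net of the unit circle then gives $\|Qf\|\ge c\sqrt n$ for all $(p,q)$ at once. On this event, the old column $j$ is at distance at least $c\sqrt n$ from the span of all the new columns.

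**Summing over neurons.** The failure probability is $o(1)$ uniformly in $j$. By Markov's inequality, with high probability the distance bound holds for at least half of $J$. Consequently,
$$
nD^2\ge\min_T\|G_0^k-G'T^\top\|_F^2\ge c\,rn,
$$
and so $D\ge c\rho\sqrt m$. ∎
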